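# A SHORT PROOF OF THE MINTY VARIATIONAL PRINCIPLE FOR SET-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crespi, Ginchev and Rocca extended the Minty variational principle to compact-valued maps ordered by a polyhedral cone, when the extreme scalarizations are pseudoconvex and radially lower semicontinuous. Their proof uses the structure of pseudoconvex functions and Lebesgue's theorem on the differentiability of monotone functions. We give a short proof which uses only the Weierstrass theorem and the inner regularity of Lebesgue measure. The pairing of a functional with a Dini derivative is read as a limit along the difference quotients, as in the original proof. With the convention printed in the original paper, which differs for certain infinite elements, we show that the statement is false. A second example shows that polyhedrality cannot be dropped.

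**Key words:** *Minty variational principle, set-valued variational inequalities, pseudoconvexity, Dini derivative*

**Mathematics Subject Classification:** *49J53, 49J52, 47J20*

## 1 Introduction

Let $f$ be a smooth real function on a convex set $K$. By the *Minty variational principle* (MVP) [10], a point $x^0\in K$ minimizes $f$ as soon as it solves the *variational inequality* (VI)
$$f'(x)(x^0-x)\le 0,\qquad x\in K .$$
A version for Dini derivatives of radially lower semicontinuous functions is proved in [1].

For vector functions and weak efficiency, the inequality is required of only one component, which may change with $x$. The principle then needs some convexity. Giannessi [9] proved it for convex components, and Yang, Yang and Teo [12] for differentiable pseudoconvex ones. Crespi, Ginchev and Rocca treated nonsmooth vector functions in [2] and *set-valued functions* (svf) in [3]. The result of [3] which contains that of [12] is [3, Theorem 4.12]. It concerns compact-valued svf and polyhedral cones, and it is the subject of this note.

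The difficulty is one-dimensional. Pseudoconvexity controls the *forward* Dini derivatives of finitely many functions. To contradict the VI one needs a single point at which all their *backward* Dini derivatives are positive. In [3] this point is found in two stages. The functions are shown to be monotone by a quoted structure theorem for pseudoconvex functions, which rests on Diewert's mean value theorem [7]. Lebesgue's theorem then supplies a common point of differentiability.

The later results known to us avoid this difficulty by assuming more. In [5, Theorem 3.1] the cone is arbitrary, but the svf is radially upper Hausdorff continuous and its scalarizations are also pseudoconcave. In [4, Theorem 6.2] the VI is strict, and in [6] the svf is convex.

Here the point is found directly (Lemma 4.1). We construct one nonconstant Lipschitz function $h$ which rises no faster than any of the given functions falls, and we maximize $h(t)-\varepsilon t$. No differentiation theorem, covering lemma or structure theorem is used. The increase along rays (IAR) property comes out first, and minimality is a special case of it.

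Several ingredients are borrowed. The scalarization and the restriction to a short initial segment come from [3]. Minimizing a perturbed lower semicontinuous function is the argument behind Diewert's theorem. Perturbation by an indefinite integral is a classical device in the theory of Dini derivatives (see [11]). The last step of the lemma selects an unshadowed point in the sense of F. Riesz's rising sun lemma (see [8]), although that lemma is not needed.

The statement in [3] needs one correction. Its proof passes to the limit in a dual pairing, and this is not always consistent with the value which [3] assigns to that pairing at infinite elements. With the assigned value the theorem is false (Example 2.2). We prove it with the pairing read as the limit, and with no other change in the hypotheses.

Section 2 explains this point. Section 3 records the easier principle [3, Theorem 3.9], under the same reading. Section 4 contains the main proof. It also treats vector functions with the printed convention, for pointed polyhedral cones, and answers negatively the question in [3] whether polyhedrality can be removed.

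## 2 Preliminaries

Throughout, $K$ is a convex subset of a real linear space $X$, and $x^0\in K$. The space $Y$ is normed and finite-dimensional, and $C\ne Y$ is a closed convex cone in $Y$ with nonempty interior. We fix a base $\Gamma$ of the positive polar cone $C'$, and denote by $E=\operatorname{extd}C'\cap\Gamma$ the set of extreme directions of $C'$ lying in $\Gamma$. This set is finite when $C$ is polyhedral.

The svf $F:K\rightsquigarrow Y$ always has nonempty compact values. We write
$$\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle,\qquad F_\xi(x)=\{y\in F(x)\mid\langle\xi,y\rangle=\phi_\xi(x)\}.$$
We also write $H_+(\xi,\alpha)=\{y\mid\langle\xi,y\rangle\ge\alpha\}$ and $H^\circ_+(\xi,\alpha)=\{y\mid\langle\xi,y\rangle>\alpha\}$.

For $\phi:K\to\mathbb R$ let
$$\phi'_-(x,u)=\liminf_{r\to0^+}\frac{\phi(x+ru)-\phi(x)}{r}.$$
The function $\phi$ is *pseudoconvex* if $\phi(x^1)>\phi(x^2)$ implies $\phi'_-(x^1,x^2-x^1)<0$. The svf $F$ is *$C$-pseudoconvex* if $\phi_\xi$ is pseudoconvex for each $\xi\in E$. We write $\phi\in RLSC(K,x^0)$ if $\phi$ is lower semicontinuous (lsc) on each segment $[x^0,x]$ with $x\in K$.

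In [3] the space $Y$ is enlarged to a space $\tilde Y$ by one infinite element $v_\infty$ for each ray $\mathbb R_+v$, $v\neq0$. A sequence in $Y$ tends to $v_\infty$ if it eventually lies in each translate of each open cone containing $v$. For $y\in F(x)$, the Dini derivative $F'(x,y;x^0-x)$ consists of the limits $z\in\tilde Y$ of sequences
$$z^k=\frac{y^k-y}{t_k},\qquad t_k\to0^+,\quad y^k\in F(x+t_k(x^0-x)). \tag{2.1}$$
The two VI of [3] which concern us are
$$\text{A-VI:}\quad \forall x\in K\ \ \forall\xi\in E\ \ \forall y\in F_\xi(x)\ \ \exists z\in F'(x,y;x^0-x):\ \langle\xi,z\rangle\le0,$$
$$\text{W-VI:}\quad \forall x\in K\ \ \exists\xi\in E\ \ \exists y\in F_\xi(x)\ \ \exists z\in F'(x,y;x^0-x):\ \langle\xi,z\rangle\le0.$$

The *printed convention* of [3] sets $\langle\xi,v_\infty\rangle$ equal to $+\infty$, $0$ or $-\infty$ according to the sign of $\langle\xi,v\rangle$. The last display in the proof of [3, Theorem 4.12] uses instead the identity
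$$\langle\xi,z\rangle=\lim_k\langle\xi,z^k\rangle. \tag{2.2}$$
The two agree when $z\in Y$. They also agree when $z=v_\infty$ and $\langle\xi,v\rangle\ne0$, as one sees by taking an open half-space as the cone. They can disagree only when $z=v_\infty$ and $\langle\xi,v\rangle=0$.

**Definition 2.1.** In A-VI and W-VI, the condition $\langle\xi,z\rangle\le0$ means that $\lim_k\langle\xi,z^k\rangle\in[-\infty,0]$ for some sequence (2.1) tending to $z$.

In (2.1) we have $\langle\xi,y^k\rangle\ge\phi_\xi(x+t_k(x^0-x))$, while $\langle\xi,y\rangle=\phi_\xi(x)$ for $y\in F_\xi(x)$. Hence the condition in Definition 2.1 implies
$$(\phi_\xi)'_-(x,x^0-x)\le0. \tag{2.3}$$
This is the only consequence of A-VI and W-VI that we use.

The printed convention cannot be kept.

**Example 2.2.** Let $K=[0,1]$, $x^0=0$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $E=\{e_1,e_2\}$ and $F(x)=[-x,1-x]^2$. Every $\phi_\xi$ with $\xi\in C'$ is linear.

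Take $y=(-x,s-x)\in F_{e_1}(x)$, where $s\in[0,1]$, and choose $s'\in[0,1]\setminus\{s\}$. The points $y_t=(-(1-t)x,\ s'-(1-t)x)$ belong to $F((1-t)x)$, and
$$\frac{y_t-y}{t}=\Big(x,\ x+\frac{s'-s}{t}\Big)\longrightarrow(0,\pm1)_\infty\qquad(t\to0^+).$$
The printed pairing of this limit with $e_1$ is $0$, and the case of $e_2$ is symmetric. So, with the printed convention, $x^0$ satisfies the hypotheses of Theorems 3.9 and 4.12 of [3].

However, $F(0)\subset F(1)+\operatorname{int}C$, and $\phi_\xi(1)<\phi_\xi(0)$ for both $\xi\in E$. Thus $x^0$ is not a minimizer in any of the senses defined below.

## 3 The principle for A-minimizers

The point $x^0$ is a *set A-minimizer* if $F(x)\subset\bigcap_{\xi\in E}H_+(\xi,\phi_\xi(x^0))$ for all $x\in K$. Here each $\xi$ can be handled separately, by the standard scalar argument (compare [1, 7]). Section 4 does not depend on this section.

**Theorem 3.1** (MVP for A-VI). *Let $F$ be compact-valued, with $\phi_\xi\in RLSC(K,x^0)$ for $\xi\in E$. Let $x^0$ solve A-VI in the sense of Definition 2.1. Then:*

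$1^0$ *(A-IAR). If $0\le t_1<t_2$ and $x^0+t_2u\in K$, then $F(x^0+t_2u)\subset\bigcap_{\xi\in E}H_+(\xi,\phi_\xi(x^0+t_1u))$.*

$2^0$ *(A-MIN). The point $x^0$ is a set A-minimizer.*

*Proof.* $1^0$. Otherwise $g(t_2)<g(t_1)$, where $g(t)=\phi_\xi(x^0+tu)$ for some $\xi\in E$. For small $\varepsilon>0$ the lsc function $g(t)+\varepsilon t$ attains its minimum over $[t_1,t_2]$ at some $\tau>t_1$. Then $g(s)-g(\tau)\ge\varepsilon(\tau-s)$ for $s\in[t_1,\tau]$. At $x=x^0+\tau u$ this gives $(\phi_\xi)'_-(x,x^0-x)\ge\varepsilon\tau>0$, contrary to (2.3).

$2^0$. Take $u=x-x^0$, $t_1=0$, $t_2=1$. □

## 4 The principle for W-minimizers

The point $x^0$ is a *set W-minimizer* if $F(x^0)\not\subset\bigcap_{\xi\in E}H^\circ_+(\xi,\phi_\xi(x))$ for all $x\in K$. It is a *set w-minimizer* if $F(x^0)\not\subset F(x)+\operatorname{int}C$ for all $x\in K$.

We now need one point $\tau$ which serves all $\xi\in E$ at once. For $g:[a,b]\to\mathbb R$ and $t\in[a,b)$, write
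$$Dg(t)=\liminf_{s\to t^+}\frac{g(s)-g(t)}{s-t}.$$
If $g$ is lsc, then $Dg$ is a Borel function. Indeed, the infimum of the quotient over $s\in(t,t+1/k)\cap[a,b]$ is upper semicontinuous in $t$, because an admissible $s$ stays admissible for nearby $t$ and $-g$ is upper semicontinuous. The function $Dg$ is the supremum over $k$ of these infima.

**Lemma 4.1.** *Let $a<b$, and let $g_1,\dots,g_m:[a,b]\to\mathbb R$ be lsc, with $Dg_i<0$ on $[a,b)$. Then there are $\tau\in(a,b]$ and $\varepsilon>0$ such that*
$$g_i(s)-g_i(\tau)\ge\varepsilon(\tau-s)\qquad\text{for all } s\in[a,\tau] \text{ and all } i.$$

*Proof.* The Borel sets $\{t\mid Dg_i(t)<-1/n\text{ for all }i\}$, $n\ge1$, cover $[a,b)$. So one of them contains a compact set $P$ of positive Lebesgue measure $\lambda(P)$. For this $n$ put
$$h(t)=\tfrac1n\,\lambda(P\cap[a,t]).$$
The difference quotients of $h$ lie in $[0,1/n]$, and $h$ is constant near each point outside $P$. Therefore $D(g_i+h)<0$ on all of $[a,b)$.

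Consequently, for $a\le s<t\le b$, the lsc function $g_i+h$ can attain its minimum over $[s,t]$ only at $t$. This gives
$$g_i(s)-g_i(t)\ge h(t)-h(s). \tag{4.1}$$

Choose $0<\varepsilon<h(b)/(b-a)$, and let $\tau$ maximize $h(t)-\varepsilon t$ over $[a,b]$. The value at $b$ exceeds the value at $a$, so $\tau>a$. By maximality $h(\tau)-h(s)\ge\varepsilon(\tau-s)$, and (4.1) with $t=\tau$ completes the proof. □

**Theorem 4.2** (MVP for W-VI). *Let $C$ be polyhedral. Let $F$ be compact-valued and $C$-pseudoconvex, with $\phi_\xi\in RLSC(K,x^0)$ for $\xi\in E$. Let $x^0$ solve W-VI in the sense of Definition 2.1. Then:*

$1^0$ *(W-IAR). If $0\le t_1<t_2$ and $x^0+t_2u\in K$, then*
$$F(x^0+t_1u)\not\subset\bigcap_{\xi\in E}H^\circ_+(\xi,\phi_\xi(x^0+t_2u)).$$

$2^0$ *(W-MIN). The point $x^0$ is a set W-minimizer.*

*Proof.* $1^0$. Put $x(t)=x^0+tu$ and $g_\xi(t)=\phi_\xi(x(t))$. If the inclusion held, compactness of $F(x(t_1))$ would give $g_\xi(t_1)>g_\xi(t_2)$ for every $\xi\in E$. These finitely many functions are lsc, so there is $b\in(t_1,t_2)$ such that $g_\xi(t)>g_\xi(t_2)$ for all $t\in[t_1,b]$ and all $\xi\in E$. By pseudoconvexity,
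$$(t_2-t)\,Dg_\xi(t)=(\phi_\xi)'_-\big(x(t),\,x(t_2)-x(t)\big)<0,\qquad t\in[t_1,b).$$
Take $\tau$ and $\varepsilon$ from Lemma 4.1 on $[t_1,b]$. At $x=x(\tau)$ we obtain, for every $\xi\in E$,
$$(\phi_\xi)'_-(x,x^0-x)=\liminf_{r\to0^+}\frac{g_\xi(\tau-r\tau)-g_\xi(\tau)}{r}\ge\varepsilon\tau>0.$$
But W-VI yields (2.3) at this $x$ for some $\xi\in E$, a contradiction.

$2^0$. Take $u=x-x^0$, $t_1=0$, $t_2=1$. □

This completes the proof of the main result. The rest of the section concerns its scope.

**Remark 4.3.** The variants given in [3] follow at once.

(a) Pseudoconvexity was used only on rays starting at $x^0$, as allowed in [3, Remark 4.13].

(b) The finite W-VI [3, (4.4)], in which $z\in Y$, is covered, since (2.2) then holds automatically.

(c) We have $F(x)+\operatorname{int}C\subset\bigcap_{\xi\in E}H^\circ_+(\xi,\phi_\xi(x))$. Hence $F(x^0+t_1u)\not\subset F(x^0+t_2u)+\operatorname{int}C$, and $x^0$ is a set w-minimizer. This is [3, Theorem 4.14], read with Definition 2.1.

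(d) For $C=\mathbb R^m_+$ and $F=(f_1,\dots,f_m)$ of class $C^1$, the left side of (2.3) at $\xi=e_i$ is $f_i'(x)(x^0-x)$. So we recover the result of Yang, Yang and Teo in the form [3, Corollary 4.16].

For vector functions and pointed cones the printed formulation is correct as it stands, and a small change in the choice of $\tau$ proves it. As in [3], let $f'(x,u)=f'(x,f(x);u)$ and $\operatorname{int}\tilde C=\operatorname{int}C\cup\{v_\infty\mid v\in\operatorname{int}C\}$.

**Corollary 4.4** (MVP for vector VI). *Let $C$ be polyhedral and pointed. Let $f:K\to Y$ be such that each $\langle\xi,f\rangle$, $\xi\in E$, is pseudoconvex along the rays starting at $x^0$ and belongs to $RLSC(K,x^0)$. If $f'(x,x^0-x)\not\subset\operatorname{int}\tilde C$ for all $x\in K$, then $f(x^0)\notin f(x)+\operatorname{int}C$ for all $x\in K$.*

*Proof.* Suppose that $f(x^0)\in f(x^0+u)+\operatorname{int}C$ with $x^0+u\in K$. Construct $g_\xi$, $b$, $n$ and $h$ as above, with $t_1=0$ and $t_2=1$. By (4.1) each $g_\xi$ is nonincreasing on $[0,b]$. Being lsc, it is right-continuous.

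Put $G=\sum_{\xi\in E}g_\xi$ and $\psi(t)=h(t)+\varepsilon(G(t)-t)$, with $\varepsilon>0$ so small that $\psi(b)>\psi(0)$. By right-continuity there is a first $\tau$ with $\psi(\tau)\ge\psi(b)$, and $\tau>0$. For $0\le s<\tau$ we have $\psi(s)<\psi(\tau)$, that is,
$$\varepsilon(\tau-s)+\varepsilon\big(G(s)-G(\tau)\big)<h(\tau)-h(s)\le(\tau-s)/n.$$
Together with (4.1), this gives
$$\varepsilon(\tau-s)\le g_\xi(s)-g_\xi(\tau)\le\frac{\tau-s}{n\varepsilon},\qquad\xi\in E.$$
So at $x=x^0+\tau u$ the quotients (2.1) satisfy $\varepsilon\tau\le\langle\xi,z^k\rangle\le\tau/(n\varepsilon)$ for all $\xi\in E$. Since $C$ is pointed, $E$ spans $Y^*$, and the quotients are bounded. Their limits are therefore finite and lie in $\operatorname{int}C$, contrary to the hypothesis. □

Pointedness is not assumed in [3, Corollary 4.15], but that formulation needs it. Take $C=\mathbb R_+\times\mathbb R$, $K=[0,1]$, $x^0=0$ and $f(x)=(-x,\mathbf 1_{\mathbb Q}(x))$. Then $f'(0,0)=\{0\}$, and for $x>0$ the set $f'(x,-x)$ contains one of the elements $(0,\pm1)_\infty\notin\operatorname{int}\tilde C$. Yet $f(0)\in f(1)+\operatorname{int}C$.

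Finally, [3] asks whether its Theorem 4.12 extends to arbitrary cones. It does not, under either reading of the pairing.

**Example 4.5.** Let $Y$ be the space of real polynomials $y(\sigma)$ of degree at most two, and let $C$ be the cone of those which are nonnegative on $[0,1]$. Put $\langle\xi_\theta,y\rangle=y(\theta)$. By the bipolar theorem, the convex hull $\Gamma$ of $\{\xi_\theta\mid\theta\in[0,1]\}$ is a base of $C'$. Each $\xi_\theta$ is the only point of $\Gamma$ which annihilates $(\sigma-\theta)^2$. Hence $E=\{\xi_\theta\mid\theta\in[0,1]\}$.

Let $K=[0,1]$, $x^0=0$ and
$$F(x)=\{p_x,q_x\},\qquad p_x(\sigma)=(\sigma-x)^2,\quad q_x(\sigma)=\sigma-x.$$
Then $\phi_{\xi_\theta}(x)=(\theta-x)^2$ for $x\le\theta$, and $\phi_{\xi_\theta}(x)=\theta-x$ for $x\ge\theta$. This function is continuous and strictly decreasing, and its right derivative is negative on $[0,1)$. So it is pseudoconvex.

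Given $x\in K$, choose $\xi=\xi_x$ and $y=p_x\in F_\xi(x)$. As $t\to0^+$, the quotients $(p_{(1-t)x}-p_x)/t$ tend to the finite element $z(\sigma)=2x(\sigma-x)$, and $\langle\xi_x,z\rangle=0$. Thus $x^0$ solves W-VI.

Nevertheless $p_0-q_1=\sigma^2-\sigma+1$ and $q_0-q_1=1$ are positive on $[0,1]$. Therefore $F(0)\subset F(1)+\operatorname{int}C$, and $x^0$ is not even a set w-minimizer.

## 5 List of Abbreviations

| | |
|---|---|
| MVP | Minty variational principle |
| VI | variational inequality |
| IAR | increase along rays |
| svf | set-valued function |
| lsc | lower semicontinuous |
| $RLSC(K,x^0)$ | lsc on every segment of $K$ with endpoint $x^0$ |
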